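# What paradoxical responses reveal about inhibition stabilization in excitatory-inhibitory rate networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cortical circuit is usually declared inhibition-stabilized when stimulating its interneurons lowers their mean rate. Shao et al. found that chain motifs can create or abolish this paradoxical response, which leaves open what it shows when the connectivity is unknown. We answer this question for finite rate networks that obey Dale's law and rest at a stable fixed point with positive gains. Suppose that the excitatory neurons form a strongly connected graph, that every interneuron receives excitation, and that the excitatory subnetwork is not exactly marginal. We prove that the network is inhibition-stabilized if and only if some gradually rising, cell-specific excitation of the interneurons holds all of them below baseline. The weights, motifs and cell types are otherwise arbitrary, and the dynamics may be nonlinear. For convex transfer functions and a given bound on the variability of inhibitory weights, we also obtain a test based only on the mean and spread of the responses, with an optimal constant. Finally, we classify the steady-state response matrices of interneurons in stable linear networks. Every matrix arises from an inhibition-stabilized network. Up to a boundary case, a matrix arises from a network with a stable excitatory subnetwork exactly when its determinant is positive and its inverse dominates the identity entrywise.

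## Introduction

A network of excitatory (E) and inhibitory (I) neurons is an *inhibition-stabilized network* (ISN) if it is stable, but would become unstable with its inhibitory rates frozen. In a model with one E and one I unit, this property is equivalent to a *paradoxical response*: extra drive to the I unit lowers its steady-state rate [1]. That equivalence underlies much of the evidence that cortex is an ISN [2,3].

The equivalence does not survive more detailed connectivity. With several inhibitory types, the response of one type is no longer a reliable indicator [4,5]. Population responses also depend on chain motifs, that is, on correlations between the inputs and outputs of individual neurons [6]. Shao, Dahmen, Recanatesi, Shea-Brown and Ostojic [7] showed that chain motifs of the measured size can make the mean response paradoxical although mean excitation is weak, and can also remove a paradoxical response. They left open how to distinguish the possible mechanisms experimentally. Their findings raise a basic question: does any form of the paradoxical response characterize inhibition stabilization when the motifs are unknown?

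The closest general results are due to Miller and Palmigiano [8], and concern linearized steady states. They showed that the number of paradoxical inhibitory modes and the number of unstable excitatory modes have the same parity. They also showed that a response in which all E and I types change in the same direction proves that the network is an ISN. These conditions are sufficient but not necessary, and the parity rule misses networks with an even number of unstable modes. Sadeh and Clopath [9] proposed patterned stimulation to reveal stabilization in networks with feature-specific connectivity. Yu and Sontag [10] give necessary graph conditions for non-monotonic steady-state responses in general systems.

Here we prove a necessary and sufficient condition for networks that obey Dale's law, under the mild connectedness assumption stated below and away from the marginal case. In an ISN, a suitable excitatory stimulus to the interneurons suppresses all of them at all times. In a non-ISN, a suitable weak stimulus keeps all of them above baseline forever. No network admits both experiments. We then show that weak steady-state responses of interneurons cannot give such a dichotomy, and determine what they can establish in linear networks.

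Section I introduces the model. Section II shows that chain motifs can hide inhibition stabilization from all inputs that are uniform within populations. Section III gives the characterization, a steady-state version for stimuli of finite amplitude, and a test based on population averages. Section IV classifies linear steady-state responses. The longer proofs are in the appendices.

## I. Network model

### A. Network connectivity

There are $N_E\ge1$ excitatory neurons and $n=N_I\ge1$ interneurons. Inequalities between vectors or matrices are entrywise, and a strict inequality is strict in every entry. We write $\mathbf 1$ for the identity matrix and $e$ for the all-one vector. Dale's law means that

$$
J=\begin{pmatrix}W_{EE}&-W_{EI}\\ W_{IE}&-W_{II}\end{pmatrix},\qquad W_{pq}\ge0 . \tag{1}
$$

Self-connections are allowed, so a unit may also represent a population. We assume no statistical model for $J$. Some results use the following condition.

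**(C)** Every excitatory neuron can be reached from every other through excitatory neurons, and every interneuron receives at least one excitatory synapse.

### B. Network dynamics

The rates obey

$$
\tau_i\dot r_i=-r_i+\phi_i(x_i),\qquad x=Jr+I^{ext}+u(t), \tag{2}
$$

with $\tau_i>0$ and constant $I^{ext}$. A *stimulus* is a bounded, piecewise continuous $u(t)\ge0$ that vanishes on the excitatory neurons. We identify it with its inhibitory components.

Throughout, the transfer functions $\phi_i$ are nondecreasing and locally Lipschitz. For $u=0$ there is a fixed point $r^0$, the *baseline*, with inputs $x^0$. Each $\phi_i$ is $C^1$ near $x_i^0$, with gain $\phi_i'(x_i^0)>0$. By rescaling the input of each neuron we set all gains to one. This multiplies each row of $J$, and each $u_i$, by a positive number.

Let $T=\mathrm{diag}(\tau_i)$ and $\delta r=r-r^0$. We always assume that the baseline is *stable*, meaning that all eigenvalues of $T^{-1}(J-\mathbf 1)$ have negative real part. A *linear network* has $\phi_i(x)=x$ and $T=\mathbf 1$, as in [7].

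### C. Inhibition stabilization and the response function

With the inhibitory rates frozen at baseline, the excitatory subnetwork has Jacobian

$$
A_E=T_E^{-1}(W_{EE}-\mathbf 1).
$$

Its *growth rate* $s_E$ is the largest real part of an eigenvalue of $A_E$. The network is an ISN if $s_E>0$, and we call it a *non-ISN* if $s_E<0$.

The off-diagonal entries of $A_E$ are nonnegative, so Perron–Frobenius theory applies [12]. The number $s_E$ is an eigenvalue, with right and left eigenvectors $v,\ell\ge0$, and

$$
(s\mathbf 1-A_E)^{-1}\ge0\qquad\text{for } s>s_E. \tag{3}
$$

Under (C), $s_E$ is simple and $v,\ell>0$. Stability implies that

$$
c^{\top}:=\ell^{\top}T_E^{-1}W_{EI}\neq0\qquad\text{whenever } s_E\ge0, \tag{4}
$$

since otherwise $(\ell,0)$ would be a left eigenvector of the full Jacobian with eigenvalue $s_E$.

For $s\ge0$, the linear response function is $\chi(s)=(\mathbf 1+sT-J)^{-1}$. In the linearized dynamics, the input $e^{st}p$ produces the response $e^{st}\chi(s)p$. If $s$ is not an eigenvalue of $A_E$, the Schur complement formula gives

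$$
K(s):=\chi_{II}(s)^{-1}=\mathbf 1+sT_I+W_{II}+W_{IE}(s\mathbf 1-A_E)^{-1}T_E^{-1}W_{EI}. \tag{5}
$$

## II. Responses to uniform inputs

Recording every neuron with perfect time resolution does not remove the ambiguity caused by chain motifs.

**Proposition 1.** *There are two stable linear networks satisfying (C), an ISN and a non-ISN, with the same mean weights, in which every neuron has the same response to every time-dependent input that is uniform within each population. The mean steady-state response of the interneurons to their own stimulation can have either sign.*

*Proof.* Let $\xi_i=+1$ on half of each population and $\xi_i=-1$ on the other half. Take $J=ab^{\top}$ with

$$
a_i=1+\xi_i/2,\qquad b_j=J^0_q(1+\eta_q\xi_j)\quad\text{for } j \text{ in population } q,
$$

where $J^0_E=0.9/N_E$ and $J^0_I=-2/N_I$ are the mean weights. The covariance of $J_{ij}$ and $J_{jk}$, over $j$ in population $q$ and $k$ in population $q'$, is $\eta_qJ_q^0J_{q'}^0/2$. Thus $\eta_q$ measures the chain motifs passing through population $q$. The nonzero eigenvalue of $J$ and the excitatory growth rate are

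$$
\lambda=0.9(1+\eta_E/2)-2(1+\eta_I/2),\qquad s_E=0.9(1+\eta_E/2)-1 .
$$

The response function is

$$
\chi(s)p=\frac1{s+1}\Big(p+\frac{a\,b^{\top}p}{s+1-\lambda}\Big). \tag{6}
$$

If $p$ is uniform within populations, $b^\top p$ does not depend on the $\eta_q$. The response then depends on them only through $\lambda$. The first two rows of the table below therefore form one pair, and the last two rows form the other. ∎

| $\eta_E$ | $\eta_I$ | $\lambda$ | $s_E$ | Mean I response to unit I input |
|---|---|---|---|---|
| $0$ | $0$ | $-1.10$ | $-0.10$ | $+1/21$ |
| $0.4$ | $0.18$ | $-1.10$ | $+0.08$ | $+1/21$ |
| $0$ | $-0.18$ | $-0.92$ | $-0.10$ | $-1/24$ |
| $0.4$ | $0$ | $-0.92$ | $+0.08$ | $-1/24$ |

In the last two networks, chain motifs produce a paradoxical response despite weak mean excitation, as in [7]. Only one of them is an ISN. A patterned input separates them, because Eq. (6) gives

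$$
\chi_{II}(s)\,a_I=\frac{s-s_E}{(s+1)(s+1-\lambda)}\,a_I .
$$

With this pattern, all interneurons respond paradoxically exactly when $s<s_E$. We now turn to general connectivity.

## III. Responses to patterned inputs

### A. General approach

The first ingredient turns a decrease of inhibition into a lower bound on $s_E$. It extends the sufficient condition of [8] to $s>0$ and to inequalities, which will let us treat nonlinear dynamics. It does not require (C).

**Lemma 1.** *Let $s\ge0$, and let $y$ satisfy $(\mathbf 1+sT)y\ge Jy$. Suppose that $y_i<0$ for at least one interneuron, and that $\sum_{j\in I}|J_{kj}|\,y_j<0$ for every neuron $k$ that receives inhibition. Then $s_E>s$. In particular, this holds if $y_I<0$.*

*Proof.* The excitatory rows give

$$
(s\mathbf 1-A_E)y_E\ge-T_E^{-1}W_{EI}\,y_I\ge0. \tag{7}
$$

If $s>s_E$, Eq. (3) yields $y_E\ge0$. The inhibitory rows then give $(\mathbf 1+sT_I)y_I\ge W_{IE}y_E-W_{II}y_I\ge0$, a contradiction.

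If $s=s_E$, multiply Eq. (7) by $\ell^{\top}$. The left side vanishes. By Eq. (4), $\ell_k>0$ for some neuron $k$ that receives inhibition, so the middle term is positive. This is again a contradiction. ∎

The second ingredient gives the converse. It is classical in control theory that the modes of a system with clamped outputs appear as zeros of its response function, and that positive zeros cause undershoot [11]. Dale's law fixes the signs of the vectors attached to the leading zero.

Assume (C) and $s_E>0$, and normalize $\ell^\top v=1$. Since $s_E$ is simple, $(s\mathbf 1-A_E)^{-1}=v\ell^{\top}/(s-s_E)+O(1)$ as $s\to s_E$. Equation (5) then gives

$$
p(s):=-K(s)e=\frac{c^{\top}e}{s_E-s}\,W_{IE}v+O(1). \tag{8}
$$

Here $c^\top e>0$ by Eq. (4), and $W_{IE}v>0$ by (C). Hence, for every $s<s_E$ sufficiently close to $s_E$,

$$
p(s)>0\qquad\text{and}\qquad \chi_{II}(s)\,p(s)=-e. \tag{9}
$$

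The other unstable excitatory modes enter only the bounded term of Eq. (8), so their number and its parity play no role.

### B. Time-dependent stimuli

**Theorem 1.** *Assume (C) and $s_E\ne0$. For the nonlinear dynamics (2), exactly one of the following statements holds.*

**(P)** *There are a stimulus on $(-\infty,0]$ and a trajectory tending to baseline as $t\to-\infty$, along which every interneuron is strictly below baseline at all times.*

**(N)** *There are arbitrarily weak stimuli on $[0,\infty)$ under which, starting from baseline, every interneuron is strictly above baseline at all $t>0$.*

*Statement (P) holds if and only if the network is an ISN. In that case one can take $u(t)=\varepsilon e^{st}p(s)$, for any $s<s_E$ sufficiently close to $s_E$ and all sufficiently small $\varepsilon>0$. Moreover,*

$$
s_E=\sup\{\,s>0:\ \chi_{II}(s)\,p<0\ \text{ for some } p>0\,\}. \tag{10}
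$$

Equation (9) shows that the supremum is at least $s_E$. Lemma 1, applied to $y=\chi(s)p$, shows that it is at most $s_E$. The statements about the nonlinear dynamics are proved in Appendix A.

The pattern $p(s)=-\chi_{II}(s)^{-1}e$ is determined by the responses of the interneurons, so finding it requires neither the connectivity nor recordings of excitatory cells. Equation (10) can also be evaluated without ramps. For $s>0$, $\chi(s)p$ equals the weighted average $s\int_0^\infty e^{-st}\delta r(t)\,dt$ of the linear response to a step $p$.

Theorem 1 remains valid when synapses have exponential filters with individual time constants (Appendix A).

### C. Constant stimuli of finite amplitude

The usual nonlinearities also allow a characterization by steady states.

**Theorem 2.** *Assume (C), and let all $\phi_i$ be nonnegative and convex. The network is an ISN if and only if, for some constant stimulus, it has a steady state in which every interneuron is strictly below baseline.*

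Threshold-linear and supralinear power-law neurons satisfy these assumptions. The proof is in Appendix B. It uses the fact that an unstable excitatory subnetwork has a second fixed point at lower rates, and replaces the excitation lost by the interneurons with the stimulus. This stimulus need not be weak, and we do not assert that the new steady state is stable.

### D. Population-averaged responses

Most experiments do not control the stimulation pattern, and record only a sample of cells. A mean response can still prove inhibition stabilization if it is large compared with the spread across cells.

For a bounded trajectory starting at baseline, put

$$
y=s\int_0^\infty e^{-st}\,\delta r(t)\,dt\qquad(s>0).
$$

For $s=0$, let $y$ be any limit point of the long-time averages of $\delta r$. Let $\bar y_I$ and $\sigma(y_I)$ be the mean and standard deviation of $y$ over the interneurons.

We say that the *inhibitory variability is at most $\kappa$* if, for each neuron $k$, the $n$ numbers $|J_{kj}|$ with $j\in I$, zeros included, have standard deviation at most $\kappa$ times their mean. This always holds with $\kappa=\sqrt{n-1}$.

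**Theorem 3.** *Let all $\phi_i$ be convex, let the inhibitory variability be at most $\kappa$, and let $s\ge0$. If any stimulus produces a bounded response with*

$$
\bar y_I+\kappa\,\sigma(y_I)<0, \tag{11}
$$

*then $s_E>s$, so the network is an ISN.*

*The coefficient $\kappa$ is optimal. For $0\le\kappa'<\kappa\le\sqrt{n-1}$, there is a stable linear non-ISN with inhibitory variability at most $\kappa$ whose response to a uniform step satisfies $\bar y_I+\kappa'\sigma(y_I)<0$.*

The proof is in Appendix B. The test involves no motif statistics, and the stimulated network may oscillate or be chaotic. For example, if each neuron receives equal weights from at least half of the interneurons and none from the others, then $\kappa=1$ is admissible. A mean suppression larger than its standard deviation across cells then suffices.

## IV. Steady-state responses to weak inputs

The customary analysis uses linear steady-state responses. The most that such experiments on interneurons can provide is the whole matrix $\chi_{II}(0)$. The next theorem describes what this matrix can reveal.

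**Theorem 4.** *Consider stable linear networks satisfying (C), with $n$ interneurons and any number of excitatory neurons. Let $X$ be a real $n\times n$ matrix.*

1. *There is an ISN with $2n$ excitatory neurons and $\chi_{II}(0)=X$.*
2. *If a non-ISN has $\chi_{II}(0)=X$, then*
$$
\det X>0\qquad\text{and}\qquad X^{-1}-\mathbf 1\ge0. \tag{12}
$$
3. *If $\det X>0$ and $X^{-1}-\mathbf 1>0$, there is a non-ISN with $\chi_{II}(0)=X$.*

Part 2 is immediate. The inequality follows from Eqs. (3) and (5). Also $\det X=\det(\mathbf 1-W_{EE})/\det(\mathbf 1-J)$, and both determinants are positive when the corresponding dynamics are stable. This is the parity rule of [8].

Part 1 says that these experiments can never exclude an ISN. The interneurons of an ISN can even have $X=\mathbf 1$, as though they were uncoupled.

Part 3 says that no further signature remains to be found. Any $X$ satisfying Eq. (12) is a limit of the matrices $(X^{-1}+\eta ee^\top)^{-1}$ as $\eta\downarrow0$, and these come from non-ISNs. Consider a test based on $\chi_{II}(0)$ that has no false positives and tolerates small measurement errors. It can report an ISN only when Eq. (12) fails.

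The difficulty in part 3 is stability. With $M=X^{-1}-\mathbf 1$, a purely inhibitory network with $W_{II}=M$ has the right steady states, but may have many unstable modes. They must be removed using only a stable excitatory subnetwork with nonnegative weights. This is a sign-constrained relative of stabilization by a stable controller, where a parity condition also decides the answer [16]. We solve it with the following lemma.

**Lemma 2.** *Let $M>0$ and $\det(\mathbf 1+M)>0$. There is a continuous, entrywise nondecreasing path of matrices $P$ from $0$ to $M$ along which $\det(\mathbf 1+P)>0$. The path can be chosen strictly positive after its starting point.*

The straight path may cross the set $\det(\mathbf 1+P)=0$ many times. Appendix C constructs a path that runs alongside this set instead. Appendix D turns the path into a stable network, and also proves part 1.

## V. Discussion

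Under (C), and away from the marginal case, the two-population equivalence between paradoxical responses and inhibition stabilization extends to networks with any motifs. The paradoxical response must be required of every interneuron, and the stimulus must be allowed a spatial pattern and a time course. For nonnegative convex transfer functions, finite amplitude can replace the time course. These requirements have definite reasons. Uniform inputs fail by Proposition 1, and weak constant inputs fail by Theorem 4. The example in Appendix B suppresses all interneurons but one in a non-ISN.

For the question raised in [7], a paradoxical mean response caused by chain motifs may or may not reflect an unstable excitatory subnetwork. Equation (10) measures the true growth rate of that subnetwork. It can be compared with the value predicted from mean weights, which isolates the contribution of the remaining structure.

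Several limitations remain. The baseline is a fixed point, and we have not treated adaptation or short-term plasticity, which can alter paradoxical responses [18]. We give no lower bound on the range of $s$ for which Eq. (9) holds, or on the tolerance to errors in the pattern. The networks of Theorem 4 use slow excitatory modes, so prior bounds on time scales or on $N_E$ could permit additional steady-state tests. That theorem also does not decide which matrices on the boundary of Eq. (12) are attained exactly.

## Appendix A: Proof of Theorem 1

We use three standard facts.

- **Comparison** [13]. Let $g$ be locally Lipschitz, with $g_i$ nondecreasing in $z_j$ for $j\ne i$. If $\dot z\ge g(z)$, then $z$ stays above the solution of $\dot\zeta=g(\zeta)$ with the same initial value. The reversed statement also holds.
- **Small inputs** [14]. At an equilibrium of a $C^1$ system whose Jacobian has all eigenvalues in the open left half-plane, inputs of sufficiently small size $\varepsilon$ produce deviations $O(\varepsilon)$, uniformly in time.
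- **Unstable manifolds** [15]. A hyperbolic equilibrium of a $C^1$ system has a local unstable manifold tangent to the unstable eigenspace.

Comparison applies to the vector field $g$ of the excitatory subnetwork with inhibition frozen at baseline.

**If $s_E>0$, then (P) holds.** Choose $s>0$ satisfying Eq. (9). Put $u=z\,p(s)$ in Eq. (2) and append the equation $\dot z=sz$. The equilibrium $(r^0,0)$ is hyperbolic. Its only unstable eigenvalue is $s$, with eigenvector $(\chi(s)p(s),1)$. On its unstable manifold, $\delta r_I=-ze+o(z)$. Taking $z=\varepsilon e^{st}$ with small $\varepsilon>0$ gives $\delta r_I(t)<0$ for all $t\le0$.

**If $s_E<0$, then (P) fails.** Suppose a trajectory as in (P) exists. Since $\delta r_I<0$, we have $\dot r_E\ge g(r_E)$. Fix $t$, and compare with the frozen solution started from $r_E(t_0)$ at a time $t_0<t$. As $t_0\to-\infty$, its initial value tends to the stable equilibrium $r_E^0$, and hence so does its value at time $t$. Therefore $\delta r_E(t)\ge0$.

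Every interneuron now receives at least its baseline input, so $\tau_i\,\delta\dot r_i\ge-\delta r_i$. Thus $\delta r_i(t)\ge e^{-(t-t_0)/\tau_i}\delta r_i(t_0)$. Letting $t_0\to-\infty$ gives $\delta r_i(t)\ge0$, a contradiction.

**If $s_E<0$, then (N) holds.** Prescribe $\delta r_I(t)=\varepsilon(1-\exp(-t))\,e$, and solve the excitatory equations from baseline. Then $\delta r_E=O(\varepsilon)$ uniformly in time, and $\delta r_E\le0$ by comparison. Using the local inverses of the $\phi_i$, define

$$
u_i=\big[\phi_i^{-1}(r_i+\tau_i\dot r_i)-x_i^0\big]-(W_{IE}\,\delta r_E)_i+(W_{II}\,\delta r_I)_i .
$$

All three terms are nonnegative and $O(\varepsilon)$. The prescribed trajectory solves Eq. (2) with this stimulus, so by uniqueness it is the response.

**If $s_E>0$, then (N) fails.** Choose $\theta\in(0,1)$ so close to one that multiplying $W_{EE}$ and $W_{EI}$ by $\theta$ leaves the linearized network stable, with growth rate $s_\theta>0$. Let $\ell_\theta\ge0$ and $c_\theta\ge0$ be the vectors of Eq. (4) for this modified network. Then $c_\theta\neq0$.

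A sufficiently weak stimulus keeps the trajectory in a bounded neighborhood of baseline where all $\phi_i'\ge\theta$. Suppose that $\delta r_I>0$ for all $t>0$. Comparison gives $z:=-\delta r_E\ge0$. The inputs of the excitatory neurons are then below baseline by $W_{EE}z+W_{EI}\delta r_I\ge0$, so

$$
T_E\dot z\ge-z+\theta\,(W_{EE}z+W_{EI}\,\delta r_I).
$$

Hence $\psi=\ell_\theta^{\top}z$ satisfies $\dot\psi\ge s_\theta\psi+c_\theta^{\top}\delta r_I$. The last term is positive for $t>0$, so $\psi$ becomes positive and then grows without bound. This is a contradiction. ∎

**Synaptic filters.** Condition (C) was used only to ensure that, when $s_E>0$, this eigenvalue is simple and $W_{IE}v>0$. An exponential filter on an excitatory synapse is an additional linear excitatory unit. A filter on an inhibitory synapse, after the sign of its variable is reversed, is a linear excitatory unit inhibited by the presynaptic interneuron.

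In the enlarged matrix $A_E$, the excitatory neurons and the filters between them form one irreducible block. The remaining diagonal blocks of its block-triangular form are negative numbers. A positive $s_E$ is therefore simple, and $v$ is positive on the irreducible block and on all units downstream of it. Both required properties hold.

## Appendix B: Convex transfer functions

Convexity and the normalization of the gains give $\phi_i(x_i)\ge r_i^0+x_i-x_i^0$. Since $u\ge0$, every trajectory satisfies

$$
T\,\delta\dot r\ge-\delta r+J\,\delta r. \tag{B1}
$$

### 1. Proof of Theorem 2

At a steady state, Eq. (B1) reads $\delta r\ge J\delta r$. If $\delta r_I<0$, Lemma 1 with $s=0$ gives $s_E>0$.

Conversely, let $s_E>0$, so that $W_{EE}v=v+s_ET_Ev>v$. With the inhibitory rates fixed at $r_I^0-\varepsilon e$, the excitatory steady states are the fixed points of

$$
F_\varepsilon(r_E)=\phi_E\big(x_E^0+W_{EE}(r_E-r_E^0)+\varepsilon W_{EI}e\big).
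$$

Fix $\eta>0$ small enough that

$$
F_0(r_E^0-\eta v)=r_E^0-\eta W_{EE}v+o(\eta)<r_E^0-\eta v.
$$

The strict inequality persists for small $\varepsilon>0$. Since $F_\varepsilon$ is continuous, nonnegative and order-preserving, it maps the box $0\le r_E\le r_E^0-\eta v$ into itself. By Brouwer's theorem it has a fixed point $r_E'$ there.

The state $(r_E',\,r_I^0-\varepsilon e)$ is then a steady state for the input

$$
u_i=\phi_i^{-1}(r_i^0-\varepsilon)-x_i^0+\big(W_{IE}(r_E^0-r_E')\big)_i-\varepsilon(W_{II}e)_i .
$$

This is at least $\eta(W_{IE}v)_i-O(\varepsilon)$, which is positive for small $\varepsilon$ by (C). ∎

### 2. Proof of Theorem 3

Averaging Eq. (B1) gives $(\mathbf 1+sT)y\ge Jy$. For $s>0$ this follows by integration by parts, using $\delta r(0)=0$. For $s=0$, the average of the derivative vanishes because the trajectory is bounded.

Let $w\neq0$ be the vector of inhibitory weights onto a neuron, with mean $\bar w$. By the Cauchy–Schwarz inequality and Eq. (11),

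$$
w^{\top}y_I\le n\big(\bar w\,\bar y_I+\sigma(w)\sigma(y_I)\big)\le n\bar w\big(\bar y_I+\kappa\sigma(y_I)\big)<0 .
$$

Since also $\bar y_I<0$, Lemma 1 gives $s_E>s$.

For optimality, let $z\in\mathbb R^n$ have one entry $\sqrt{n-1}$ and all others $-1/\sqrt{n-1}$. It has mean zero and variance one. Choose $\mu\in(\kappa',\kappa)$ and set

$$
y_I=z-\mu e,\qquad w=e+\kappa z\ge0.
$$

Then $\bar y_I+\kappa'\sigma(y_I)<0$, while $w^\top y_I=n(\kappa-\mu)>0$. Choose $U>0$ so large that

$$
q=\frac{Ue-(1+s)y_I}{w^{\top}y_I}>0.
$$

Take one excitatory neuron, with

$$
W_{EE}=0,\quad W_{EI}=w^{\top},\quad W_{IE}=\varepsilon e,\quad W_{II}=\Big(q-\frac{\varepsilon e}{1+s}\Big)w^{\top}.
$$

At $\varepsilon=0$, the eigenvalues of $J$ are $0$ and $-w^\top q<0$. For small $\varepsilon>0$ the network is therefore stable and obeys Dale's law. It has $s_E=-1$ and inhibitory variability $\kappa$. Equation (5) gives $K(s)y_I=Ue$, so $y_I$ is the averaged response to a uniform step. All its entries but one are negative. ∎

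## Appendix C: Proof of Lemma 2

Write $f(P)=\det(\mathbf 1+P)$. Call a path *admissible* if it is continuous and entrywise nondecreasing, with $f>0$ along it. We construct the path backwards from $M$.

**Step 1: a generic endpoint.** We may assume that $M$ has distinct eigenvalues and that no eigenvector has a zero entry. Indeed, an eigenvector with vanishing $i$th entry forces

$$
\det[e_i,\,M^\top e_i,\,\dots,\,(M^\top)^{n-1}e_i]=0,
$$

where $e_i$ is the $i$th coordinate vector. This polynomial in $M$ is nonzero, as the cyclic shift shows, and so is the discriminant. We can thus choose a generic $M'$ with $0<M'<M$ so close to $M$ that the segment from $M'$ to $M$ is admissible.

If $f(\rho M)>0$ for all $\rho\in[0,1]$, we are done. Otherwise let $\rho_0\in(0,1)$ be the largest zero in this interval, and put $P_0=\rho_0M$. Then $-1$ is a simple eigenvalue of $P_0$, with a real eigenvector $x$ that has no zero entries.

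**Step 2: a smaller matrix with the same eigenvector.** Row $i$ of $P_0x=-x$ reads

$$
\sum_{j:\,x_ix_j<0}(P_0)_{ij}|x_j|=|x_i|+\sum_{j:\,x_ix_j>0}(P_0)_{ij}|x_j|>|x_i| .
$$

Let $\theta_i\in(0,1)$ be the ratio of $|x_i|$ to the left side. Define $B_{ij}=\theta_i(P_0)_{ij}$ if $x_ix_j<0$, and $B_{ij}=0$ otherwise. Then

$$
0\le B<P_0,\qquad Bx=-x,\qquad B|x|=|x| .
$$

The graph of $B$ is complete bipartite, so $B$ is irreducible. Since $|x|>0$, its spectral radius is $1$, and this eigenvalue is simple. Conjugation by $\mathrm{diag}(\operatorname{sign}x_i)$ sends $B$ to $-B$. Thus $-1$ is also simple, and all other eigenvalues have real part greater than $-1$.

**Step 3: a segment inside the singular set.** Let $\mathcal L$ be the affine space $\{P:Px=-x\}$. The strictly positive matrices of $\mathcal L$ in a small ball around $B$ form a relatively open set. It is nonempty, because it contains $(1-\eta)B+\eta P_0$ for small $\eta>0$.

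If the ball is small enough, each $P_1$ in this set satisfies $0<P_1<P_0$, has $-1$ as a simple eigenvalue, and has all other eigenvalues with real part greater than $-1$. Consequently

$$
f(\rho P_1)>0\qquad\text{for }0\le\rho<1. \tag{C1}
$$

Put $P_t=(1-t)P_0+tP_1$. We can choose $P_1$ so that $\mathbf 1+P_t$ has rank exactly $n-1$ for all $t\in[0,1]$. To see this, identify $\mathcal L$ with the $n\times(n-1)$ matrices by restricting $\mathbf 1+P$ to $x^\perp$. The matrices of rank at most $n-2$ form an algebraic set $Z$ of codimension two, and $P_0\notin Z$. A bad $P_1$ lies on a line through $P_0$ and a point of $Z$. The union of these lines has codimension at least one, so it contains no open set.

**Step 4: leaving the singular set.** The gradient $G_t=\nabla f(P_t)$ is the cofactor matrix of $\mathbf 1+P_t$. It is polynomial in $t$, and never zero by Step 3. Let $Q_t=P_t+\varepsilon G_t$. With the Frobenius norm and inner product, for small $\varepsilon>0$ and uniformly in $t$,

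$$
Q_t>0,\qquad f(Q_t)=\varepsilon\|G_t\|^2+O(\varepsilon^2)>0,\qquad \frac{dQ_t}{dt}=P_1-P_0+O(\varepsilon)<0.
$$

Reversing $t$ gives an admissible path from $Q_1$ to $Q_0$.

**Step 5: joining the pieces.** The functions $f(\rho P_0)$ and $f(\rho P_1)$ have simple zeros at $\rho=1$. The first is positive just above this zero, and the second is positive just below it. Hence $\langle G_0,P_0\rangle>0$ and $\langle G_1,P_1\rangle<0$. Taylor expansion now shows that

$$
f(P_0+\alpha G_0+\beta P_0)>0,\qquad f(P_1+\alpha G_1-\beta P_1)>0 \tag{C2}
$$

whenever $\alpha,\beta\ge0$ and $\alpha+\beta$ is positive and small enough.

Fix a small $\delta>0$ with $(1+\delta)\rho_0<1$. Then take $\varepsilon$ so small that $Q_0<(1+\delta)P_0$ and $(1-\delta)P_1<Q_1$. Consider the path

$$
0\to(1-\delta)P_1\to Q_1\to Q_0\to(1+\delta)P_0\to M,
$$

whose middle piece is that of Step 4 and whose other pieces are straight. The first piece is admissible by Eq. (C1), the second and fourth by Eq. (C2), and the last by the choice of $\rho_0$. The path is strictly positive after its starting point. ∎

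## Appendix D: Network construction

### 1. Networks without inhibition stabilization

We prove part 3 of Theorem 4. The use of successively slower time scales follows an idea of Fisher and Fuller [17].

Apply Lemma 2 to $M=X^{-1}-\mathbf 1$. Choose a point $S_0>0$ on the path, different from $M$, with spectral radius less than one. The path is a compact subset of the open set $\{f>0\}$. Subdivide it finely, and between consecutive points raise the entries one at a time. This gives a finite sequence

$$
S_0\le S_1\le\dots\le S_m=M,\qquad f(S_k)>0,
$$

in which consecutive matrices differ in exactly one entry.

Start with the stable, purely inhibitory network $W_{II}=S_0$. Suppose that we have a stable network with $K(0)=\mathbf 1+S_{k-1}$, and that $S_k=S_{k-1}+d\,e_ie_j^{\top}$ with $d>0$. Add one excitatory neuron with self-weight $1-\varepsilon$, an inhibitory input of strength $\varepsilon$ from interneuron $j$, and an output of strength $d$ to interneuron $i$. Its deviation from baseline obeys $\dot z=-\varepsilon(z+\delta r_j)$. By Eq. (5), the new network has $K(0)=\mathbf 1+S_k$.

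Let $\pi(s)$ be the characteristic polynomial of the old Jacobian, and $\chi(s)$ the old response function. The new characteristic polynomial is

$$
\pi(s)\big[s+\varepsilon+\varepsilon d\,\chi_{ji}(s)\big].
$$

As $\varepsilon\to0$, all its roots but one approach the roots of $\pi$. The remaining root is

$$
-\varepsilon\big(1+d\,\chi_{ji}(0)\big)+O(\varepsilon^2)=-\varepsilon\,\frac{f(S_k)}{f(S_{k-1})}+O(\varepsilon^2),
$$

by the matrix determinant lemma. The new network is therefore stable for small $\varepsilon>0$.

After $m$ steps we have $\chi_{II}(0)=X$. The matrix $W_{EE}$ is diagonal with entries below one, so $s_E<0$. To obtain (C), make all zero entries of $W_{EE}$, $W_{EI}$ and $W_{IE}$ slightly positive. Cancel the resulting small change in $K(0)$ by changing $W_{II}$, which remains positive because $S_0>0$. Stability and $s_E<0$ persist under small changes. ∎

### 2. Inhibition-stabilized networks

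We prove part 1 of Theorem 4. Choose a strictly positive $2n\times n$ matrix $H$ of rank $n$. Write $H=UR$, where $U$ has orthonormal columns and $R$ is invertible, and complete $U$ to an orthogonal matrix $(U\ V)$. For $t>0$, set

$$
Y=UR^{-\top}(X-\mathbf 1)R^{-1}U^{\top}+t\,\big(UV^{\top}-VU^{\top}-VV^{\top}\big).
$$

Then $H^{\top}YH=X-\mathbf 1$. As $t\to\infty$, $Y/t$ tends to a matrix whose eigenvalues solve $\lambda^2+\lambda+1=0$. For large $t$, the matrix $F=Y^{-1}$ therefore exists, has all eigenvalues in the open left half-plane, and has norm $O(1/t)$. Fix $t$ so large that also $S=F+HH^{\top}>0$, and define

$$
W_{EE}=\mathbf 1+\varepsilon S,\qquad W_{EI}=\varepsilon H,\qquad W_{IE}=H^{\top},\qquad W_{II}=0 .
$$

This network obeys Dale's law and (C). It has $s_E>0$, because $A_E=\varepsilon S$ is a positive matrix. Its steady-state equations give

$$
\delta r_I=H^\top\delta r_E+u,\qquad F\,\delta r_E=Hu.
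$$

Hence $\delta r_I=(\mathbf 1+H^{\top}YH)u=Xu$.

It remains to check stability. The characteristic polynomial of the Jacobian is

$$
(s+1)^n\det\Big(s\mathbf 1-\varepsilon S+\frac{\varepsilon HH^{\top}}{s+1}\Big).
$$

As $\varepsilon\to0$, $n$ of its roots tend to $-1$. After substituting $s=\varepsilon\zeta$ and dividing by $\varepsilon^{2n}$, it converges locally uniformly to $\det(\zeta\mathbf 1-F)$. By Rouché's theorem, the other $2n$ roots are $\varepsilon(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $F$. The network is thus stable for small $\varepsilon>0$. ∎

## References

[1] M. V. Tsodyks, W. E. Skaggs, T. J. Sejnowski and B. L. McNaughton, J. Neurosci. **17**, 4382 (1997).

[2] H. Ozeki, I. M. Finn, E. S. Schaffer, K. D. Miller and D. Ferster, Neuron **62**, 578 (2009).

[3] A. Sanzeni, B. Akitake, H. C. Goldbach, C. E. Leedy, N. Brunel and M. H. Histed, eLife **9**, e54875 (2020).

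[4] A. Litwin-Kumar, R. Rosenbaum and B. Doiron, J. Neurophysiol. **115**, 1399 (2016).

[5] A. Mahrach, G. Chen, N. Li, C. van Vreeswijk and D. Hansel, eLife **9**, e49967 (2020).

[6] Y. Hu, S. L. Brunton, N. Cain, S. Mihalas, J. N. Kutz and E. Shea-Brown, *Feedback through graph motifs relates structure and function in complex networks*, arXiv:1605.09073.

[7] Y. Shao, D. Dahmen, S. Recanatesi, E. Shea-Brown and S. Ostojic, *Identifying the impact of local connectivity patterns on dynamics in excitatory-inhibitory networks*, arXiv:2411.06802.

[8] K. D. Miller and A. Palmigiano, *Generalized paradoxical effects in excitatory/inhibitory networks*, bioRxiv 2020.10.13.336727.

[9] S. Sadeh and C. Clopath, eLife **9**, e52757 (2020).

[10] P. Y. Yu and E. D. Sontag, *On non-monotonic steady state response curves*, arXiv:2610.04029.

[11] J. B. Hoagg and D. S. Bernstein, IEEE Control Syst. Mag. **27**(3), 45 (2007).

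[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (SIAM, 1994).

[13] H. L. Smith, *Monotone Dynamical Systems* (AMS, 1995).

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. (Prentice Hall, 2002).

[15] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed. (Springer, 2001).

[16] D. C. Youla, J. J. Bongiorno and C. N. Lu, Automatica **10**, 159 (1974).

[17] M. E. Fisher and A. T. Fuller, Proc. Cambridge Philos. Soc. **54**, 417 (1958).

[18] Y. K. Wu and J. Gjorgjieva, Phys. Rev. Research **5**, 033023 (2023).
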